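# Censored relative error regression from noisily sampled curves: the minimax almost complete rate under a small ball lower bound

Claude

*Autonomous unpublished manuscript*

**Abstract**

In this paper, the almost complete rate $h^\beta+\sqrt{\log n/(n\phi_x(h))}$ for a $\beta$-Hölder relative error regression operator, at a given curve $x$, is obtained without observing the covariate curves. Each curve is bounded, has smoothness $s$, and is recorded at $m$ uniformly random points, with centered errors of bounded variance and unknown law. The lifetime is bounded and has a bounded conditional fourth inverse moment. The censoring time is independent and can exceed every lifetime. We prove the rate under one explicit inequality linking $h$, $m$ and the small ball probability $\phi_x$. For $\beta\le1$ and $m\to\infty$, the resulting rate is minimax, logarithms included, over the designs whose small ball probability exceeds a given function that vanishes at least polynomially. Under a doubling condition on that function, the complete-curve rate $h_n^\beta$ is attainable if and only if $m\gtrsim h_n^{-2}\log n+h_n^{-2-1/(2s)}\sqrt{\log n}$.

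**Keywords:** Censoring · Functional data analysis · Measurement error · Minimax rate · Relative error regression.

**Mathematics Subject Classification:** Primary 62G08, 62G20 · Secondary 62N01, 62R10.

## 1. Introduction

Nonparametric functional regression predicts a response at a curve $x$ by averaging over the sample curves close to $x$. Its accuracy is governed by the small ball probability $\phi_x(h)=\mathrm P(d(x,X)<h)$. We refer to Ferraty and Vieu (2006) for upper bounds and to Mas (2012) for lower bounds.

For a positive response, the squared relative error is a natural loss (Park and Stefanski, 1998). Demongeot et al. (2016) treated it with a functional covariate. For a right-censored response, Mechab, Hamidi and Benaissa (2019, Theorem 3.1) gave the almost complete (a.co.) rate
$$O(h^\beta)+O_{a.co.}\left(\sqrt{\frac{\log n}{n\phi_x(h)}}\right),\tag{1}$$
where $\beta$ is the smaller of the Hölder exponents of the first two conditional inverse moments. Related results are due to Fetitah et al. (2020) and, for local linear smoothing in finite dimension, to Bouhadjera and Ould Saïd (2022). All of these use the exact distances $d(x,X_i)$.

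In practice a curve is a finite list of noisy values. The usual remedy is to reconstruct each curve first, as in Ferraty et al. (2019), Forzani et al. (2020) and Lin and Yao (2021). The last paper treats curves on a finite-dimensional manifold, and its rates depend on the reconstruction error $m^{-s/(2s+1)}$ for $m$ points and smoothness $s$. Guha Niyogi and Dey (2026) study a Banach-valued covariate with measurement error. Yan and Yao (2026) obtain minimax rates from sampled curves for the linear model. We know of no published result that determines how many noisy values are needed for (1).

In the present work we remove from (1) the assumption that the curves are observed. For a new estimator, (1) holds as soon as
$$h\gtrsim\epsilon\,\log\frac1{h^\beta\phi_x(h)},$$
where $\epsilon\le m^{-2s/(4s+1)}$ is given in (3) below. This resolution is polynomially finer than the reconstruction error. No manifold or Gaussian structure is assumed, and the errors need only two moments. We then show that no estimator has a better rate in the worst case over designs with a given small ball lower bound. Exactly observed covariates in any semi-metric space are a special case of the upper bound. There we recover (1) with one inverse moment condition, of order four, instead of conditions of all orders.

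Several of the tools are borrowed. Replacing a kernel weight by an unbiased estimate of it is the principle of deconvolution (Fan and Truong, 1993), and complex Gaussian perturbations appear in Stefanski (1989). Unbiased estimation of approximating polynomials, paired with moment-matching lower bounds, comes from Lepski et al. (1999) and Wu and Yang (2019). The first two regimes of $\epsilon$ are the rates found for binomial mixtures by Tian et al. (2017) and Vinayak et al. (2019). The exponent $2s/(4s+1)$ and the random sign prior belong to signal detection (Ingster and Suslina, 2003). We also use the approximation of powers by Newman and Rivlin (1976), in the form of Sachdeva and Vishnoi (2014), and the median of means (Nemirovsky and Yudin, 1983). Our contribution is the construction of multiscale weights that attain the exact rate for a general small ball function, together with the matching lower bound.

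Section 2 defines the model and the estimator. Section 3 states the assumptions and results, Section 4 gives two examples, and Section 5 concludes. The proofs are in the appendix.

## 2. Description of the Model and Estimator

### 2.1 Censored responses and indirectly observed covariates

Let $(\mathcal F,d)$ be a semi-metric space and fix $x\in\mathcal F$. The covariate $X$ takes values in $\mathcal F$. The lifetime $Y>0$ and the censoring time $C>0$ have continuous survival functions $\bar F$ and $\bar G$, and $\tau_F$ is the upper endpoint of $Y$. The minimizer of the conditional mean squared relative error is
$$r(x)=g_1(x)/g_2(x),\qquad g_l(x)=\mathrm E[Y^{-l}\mid X=x].$$

Let $\theta:\mathcal F\to\ell^2$ be measurable, with $\|\theta(x')\|=d(x,x')$. For each of $n$ independent and identically distributed (i.i.d.) subjects we observe
$$T_i=Y_i\wedge C_i,\qquad\delta_i=\mathrm I_{\{Y_i\le C_i\}},\qquad\xi_{i1},\dots,\xi_{im},$$
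where $m=m_n$. The *readings* $\xi_{ij}=(\xi_{ij}^{(l)})_{l\ge1}$ are random real sequences. Given $X_i$, they are i.i.d., are independent of $Y_i$, and have mean $\theta(X_i)$. The variable $C_i$ is independent of $(X_i,Y_i,\xi_{i1},\dots,\xi_{im})$. Two cases are of main interest.

*Sampled curves.* Here $\mathcal F=L^2[0,1]$, with trigonometric basis $(\varphi_l)$, and we record $t_{ij}$ and $X_i(t_{ij})+e_{ij}$. Given $X_i$, the pairs $(t_{ij},e_{ij})$ are i.i.d. and independent of $Y_i$, the point $t_{ij}$ is uniform, and $\mathrm E[e_{ij}\mid X_i,t_{ij}]=0$. The law of the error may depend on the curve and the point. We take
$$Z_{ij}=X_i(t_{ij})+e_{ij}-x(t_{ij}),\qquad\xi_{ij}^{(l)}=Z_{ij}\varphi_l(t_{ij}),\qquad\theta_l(x')=\langle x'-x,\varphi_l\rangle.$$

*Exact covariates.* Here $\mathcal F$ is arbitrary. We replace $d$ by $d\wedge1$ and put $\xi_{ij}=\theta(X_i)=(d(x,X_i),0,0,\dots)$. The number $m$ can be chosen as large as we wish.

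### 2.2 Estimator of the relative error regression

The estimator depends on a bandwidth $h$ and on the numbers $s>0$ and $R\ge1$ of assumption (H5) below. Write $L=\log n$ and
$$\Delta=\max\{L/m,\ (\sqrt L/m)^{4s/(4s+1)}\}.$$
Then
$$m\Delta\ge L\quad\text{and}\quad m^2\Delta^{2+1/(2s)}\ge L,\tag{2}$$
with equality in at least one of the two. Define
$$\epsilon=\max\Big\{\frac1m,\frac{\sqrt\Delta}L\Big\}=\begin{cases}1/m,&m\le L,\\(mL)^{-1/2},&L\le m\le L^{2s+1},\\(m^{2s}L^{3s+1})^{-1/(4s+1)},&m\ge L^{2s+1}.\end{cases}\tag{3}$$
Finally, put
$$A=2000(7+1/s),\qquad\eta=h/R,\qquad\rho=A\eta,\qquad\lambda=\eta/\epsilon.$$

Let $P$ be a polynomial of degree at most $m$ in finitely many variables $z_l$. We obtain $U_i[P]$ by replacing each monomial $z_{l_1}\cdots z_{l_p}$ of $P$ by the average of $R^{-p}\xi_{ij_1}^{(l_1)}\cdots\xi_{ij_p}^{(l_p)}$ over all $p$-tuples of distinct indices. Thus $\mathrm E[U_i[P]\mid X_i]=P(\theta(X_i)/R)$. The kernel weights are replaced by the following weights $W_i\in[-1,1]$.

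*Case I: $\lambda\ge L/(2A)$.* Let $k=\lceil L\rceil$, $b=\lfloor1/(12000\rho^2)\rfloor$, $J=\lfloor\Delta^{-1/(2s)}\rfloor$ and $Q(z)=\sum_{l\le J}z_l^2$. With the majority polynomial
$$\Phi(q)=\sum_{j=k}^{2k-1}\binom{2k-1}jq^j(1-q)^{2k-1-j},$$
set $P=\Phi((1-Q)^b)$ and $W_i=\mathrm I_{\{U_i[P]>1/2\}}$.

*Case II: $\lambda<L/(2A)$.* Let $\mathsf T_k$ be the Chebyshev polynomial of degree $k$, let $\Sigma_N$ be a sum of $N$ independent uniform signs, and put
$$p_{N,k}(q)=\mathrm E\big[\mathsf T_{|\Sigma_N|}(q)\,\mathrm I_{\{|\Sigma_N|\le k\}}\big].$$
Let $b=\max\{1,\lfloor1/\Delta\rfloor\}$, $a_j=4^{-j}/b$ and $J_{-1}=0$. For the integers $j\ge0$ with $a_j\ge\rho^2$, define
$$J_j=\lfloor a_j^{-1/(2s)}\rfloor,\quad Q_j(z)=\sum_{J_{j-1}<l\le J_j}z_l^2,\quad N_j=\Big\lceil\frac{\lambda a_j}{\rho^2}\Big\rceil,\quad k_j=\Big\lceil\frac{4(j+1)\lambda\sqrt{a_j}}\rho\Big\rceil.$$
Put $q_0=(1-Q_0)^b$, and $q_j=1-Q_j/(4a_j)$ for $j\ge1$. Set $P=\prod_jp_{N_j,k_j}(q_j)$, and let $W_i$ be the point of $[-1,1]$ nearest to $n^{-1/8}U_i[P]$.

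In both cases, let $\bar G_n$ be the Kaplan–Meier estimator of $\bar G$ computed from the whole sample. Let $K$ be the least odd integer exceeding $250L$, and fix $K$ disjoint groups $I$ of $n_0=\lfloor n/K\rfloor$ subjects. Our estimator is
$$\widehat r_n(x)=\operatorname*{median}_I\frac{\widehat g_1(I)}{\widehat g_2(I)},\qquad\widehat g_l(I)=\frac1{n_0}\sum_{i\in I}\frac{W_i\delta_iT_i^{-l}}{\bar G_n(T_i-)},$$
where a ratio with zero denominator is set to zero.

## 3. Assumptions and Main Results

### 3.1 Consistency: almost complete convergence

The letters $c,c',c_0,c_1,\dots$ denote positive constants. The values of $c$ and $c'$ may change from line to line. Fix $M\ge1$ and $\beta>0$. We use the following assumptions.

**(H1)** $\phi_x(h)>0$ for every $h>0$.

**(H2)** $|r(x')-r(x)|\le Md(x,x')^\beta$ for all $x'$.

**(H3)** $\bar G(\tau_F)\ge1/M$. For all $x'$, $\mathrm P(Y\le M\mid X=x')=1$ and $\mathrm E[Y^{-4}\mid X=x']\le M$.

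**(H4)** $h\to0$ and $L/(n\phi_x(h))\to0$.

**(H5)** There are $s>0$, $R=R_n\ge1$ and sets $\mathcal F_n$ with $\mathrm P(X\notin\mathcal F_n)\le1/n$ such that, on $\{X_1\in\mathcal F_n\}$, for all $J\ge1$ and $v\in\mathbb R^J$,
$$\sum_{l\ge J}\theta_l(X_1)^2\le R^2J^{-2s},\qquad\mathrm{Var}\Big(\sum_{l\le J}v_l\xi_{11}^{(l)}\,\Big|\,X_1\Big)\le R^2\|v\|^2.$$

**(H6)** $h\ge R\,\epsilon\,\log\big(1/(h^\beta\phi_x(h))\big)$.

**Remark 1.** For sampled curves, the first inequality of (H5) holds on Sobolev balls of order $s$. The second holds if $\|X-x\|_\infty^2+\sup_t\mathrm E[e^2\mid X,t]\le R^2$. Centered Gaussian curves with errors of bounded variance are covered with $R=O(\sqrt{\log n})$, by Fernique's theorem. For this it suffices that $\|f\|_\infty+\sup_JJ^s(\sum_{l\ge J}\langle f,\varphi_l\rangle^2)^{1/2}$ be finite for $f=x$ and almost surely for $f=X$.

**Theorem 3.1.** *Assume (H1)–(H3), (H5) and (H6). There is a constant $c=c(M,\beta,s)$ such that, whenever $1/n$, $h$ and $L/(n\phi_x(h))$ are at most $1/c$,*
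$$\mathrm P\left(|\widehat r_n(x)-r(x)|>c\,h^\beta+c\sqrt{\frac{\log n}{n\phi_x(h)}}\right)\le\frac4{n^2}.$$
*In particular, under (H1)–(H6), $|\widehat r_n(x)-r(x)|$ is of the order (1).*

**Remark 2.** For exact covariates, (H5) holds with $R=1$. A large $m$ ensures both (H6) and Case I. By Lemma 3.4, $W_i$ then vanishes outside a ball of radius $O(h)$, so (H2) and the inverse moment bound are used only near $x$. Hence $\widehat r_n$ satisfies (1) under the hypotheses of Theorem 3.1 of Mechab et al. (2019), their moment condition being read on a neighborhood of $x$.

The theorem follows from the next lemmas, in which its hypotheses are in force. We drop the index of the subject and write $\vartheta=\theta(X)/R$ and $w(X)=\mathrm E[W\mid X]$. Let $\kappa=\sqrt{e/m}$. Let $\zeta$ have independent standard complex Gaussian coordinates, so that $\mathrm E|\zeta_l|^2=1$.

**Lemma 3.2.** *If $X\in\mathcal F_n$ and $\deg P\le m$, then $\mathrm E[U[P]^2\mid X]\le\mathrm E_\zeta|P(\vartheta+\kappa\zeta)|^2$.*

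**Lemma 3.3.** *Let $Q(z)$ be the sum of the squares of at most $J$ coordinates. Put $u=Q(\vartheta)$ and $S=(|Q(\vartheta+\kappa\zeta)-u|-u/2)_+$. Then*
$$\mathrm E_\zeta e^{tS}\le5\exp(30t^2J/m^2),\qquad0\le t\le m/22.$$

**Lemma 3.4.** *In Case I, $\deg P\le m$. For $X\in\mathcal F_n$, we have $w(X)\ge1-1/n$ if $d(x,X)<h$, and $w(X)\le1/n$ if $d(x,X)\ge500Ah$.*

**Lemma 3.5.** *In Case II, $\deg P\le m$, and there is a function $\Gamma:\mathcal F\to[0,1]$ such that*
$$\mathrm E|n^{1/8}w(X)-\Gamma(X)|\le4e^{-3\lambda}.$$
*It vanishes where $d(x,\cdot)\ge4Ah$, and it is at least $e^{-\lambda}$ at the points of $\mathcal F_n$ where $d(x,\cdot)<h$.*

**Lemma 3.6.** *Let $\bar H=\bar F\bar G$. With probability at least $1-3n^{-2}$,*
$$\Big|\frac{\bar G(t)}{\bar G_n(t-)}-1\Big|\le c(M)\sqrt{\frac L{n\bar H(t)}}\quad\text{for all $t$ with }n\bar H(t)\ge25L.$$

**Lemma 3.7.** *Let $p=\mathrm E|W|>0$ and $\mu_l=\mathrm E[WY^{-l}]$. There is $c_1=c_1(M)$ such that, if $c_1\sqrt{pL/n}\le\mu_2$, then with probability at least $1-4n^{-2}$,*
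$$|\widehat r_n(x)-r(x)|\le\frac{2|\mu_1-r(x)\mu_2|+c_1\sqrt{pL/n}}{\mu_2}.$$

### 3.2 Optimality of the rate

We now work with sampled curves, under the following conditions.

**(C1)** The numbers $0<\beta\le1$, $s>0$, $M\ge2$ and $R\ge R_0(s)$ are fixed, where $R_0(s)$ is given by Lemma 3.11. Also $m=m_n\to\infty$.

**(C2)** For some $h_0\in(0,1]$, the function $\phi:[0,h_0]\to[0,1/2]$ is continuous and strictly increasing, and $\phi(u)=O(u^\gamma)$ as $u\to0$ for some $\gamma>0$.

Let $\mathcal P_n$ be the set of sampled-curve models that satisfy (H2), (H3), (H5) and $\phi_x\ge\phi$ on $(0,h_0]$. Put $\psi(u)=\log(1/(u^\beta\phi(u)))$. For large $n$, the equations
$$n\,h_n^{2\beta}\phi(h_n)=\log n,\qquad h_n'=\epsilon\,\psi(h_n')$$
have unique solutions, and both tend to zero. Balancing the two terms of (1) gives $h_n^\beta$, which is the rate for complete curves.

**Theorem 3.8.** *Under (C1) and (C2), let $v_n=\max\{h_n,h_n'\}^\beta$. There are $c,c'>0$ such that the following hold for all large $n$.*

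*(a) With $h=R\max\{h_n,h_n'\}$, we have $\sup_{\mathcal P_n}\mathrm P(|\widehat r_n(x)-r(x)|>cv_n)\le4n^{-2}$.*

*(b) Every estimator $\widetilde r_n$ satisfies $\sup_{\mathcal P_n}\mathrm P(|\widetilde r_n-r(x)|\ge c'v_n)\ge n^{-2/3}/4$. When $h_n'\ge h_n$, the right side can be replaced by $1/4$.*

*(c) If $s\ge1/4$ and $m\ge\log n$, then (b) remains true when the errors $e_{ij}$ are known to be independent $\mathrm N(0,1)$ variables.*

The bound in (a) is summable and the bound in (b) is not. In this sense $v_n$ is the minimax almost complete rate.

**Corollary 3.9.** *Assume also that $\psi(u)=O(\psi(2u))$ as $u\to0$. Then $v_n=O(h_n^\beta)$ if and only if*
$$h_n^{-2}\log n+h_n^{-2-1/(2s)}\sqrt{\log n}=O(m).$$

The lower bound rests on two lemmas. The first constructs the law of the distance $d(x,X)$.

**Lemma 3.10.** *There is an absolute constant $c_2$ with the following property. Let $k\ge1$ be an integer, $0<h\le h_0$, $4h\le\sqrt D\le1$ and $\alpha=kh/\sqrt D$. Suppose that $c_2\phi(h)e^{7\alpha}(1+\log k)\le1/2$. Then there are a probability $\Pi$ on $[0,\sqrt D]$ and a function $\chi:[0,\infty)\to[-1/2,1/2]$ such that:*

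- *$\Pi([0,u))\ge\phi(u)$ for $0<u\le h_0$;*
- *$\chi$ is $\beta$-Hölder with constant $1$, and $\chi(0)=h^\beta/2$;*
- *$\int\chi(a)a^{2i}\,\Pi(da)=0$ for $i=0,\dots,k$.*

The second concerns the direction of $X-x$. Fix an infinitely differentiable $f_0$, with compact support in $(0,1)$ and $\int f_0^2=1$. For $\omega$ uniform on $\{-1,1\}^J$, put
$$f_\omega(t)=\sum_{i=1}^J\omega_if_0(Jt-i+1),$$
so that $\|f_\omega\|=1$. For the curve $X=x+af_\omega$ we consider two error laws. With *binary* errors, $Z_j\in\{-1,1\}$ has conditional mean $af_\omega(t_j)$. With *Gaussian* errors, $e_j\sim\mathrm N(0,1)$. In either case, let $\mathrm P_0$ be the law of $(t_j,Z_j)_{j\le m}$ when $a=0$. Let $\mathcal L_a$ be their density with respect to $\mathrm P_0$, averaged over $\omega$.

**Lemma 3.11.** *There are $0<c_0\le\|f_0\|_\infty^{-2}$ and $R_0(s)\ge1$ with the following properties.*

*(i) If $a^2\le c_0$ and $a^2J^{2s}\le4^s$, the inequalities in (H5) hold at $x+af_\omega$ with $R=R_0(s)$, for both error laws.*

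*(ii) Let*
$$(J,k,D)=\begin{cases}(1,\ m,\ c_0),&m<L,\\(\lceil\Delta^{-1/(2s)}\rceil,\ \lceil L\rceil,\ c_0\Delta),&m\ge L.\end{cases}$$
*For binary errors and $n\ge4$, there is a polynomial in $a^2$ of degree at most $k$, with coefficients in $L^2(\mathrm P_0)$, whose $L^2(\mathrm P_0)$ distance from $\mathcal L_a$ is at most $n^{-2}$ whenever $a^2\le D$. The same holds for Gaussian errors if $s\ge1/4$ and $m\ge L$.*

## 4. Examples

### 4.1 Polynomial small ball probabilities

Let $\phi(u)=u^\gamma$ near zero. Then $h_n'\asymp\epsilon\log m$, and
$$v_n\asymp\Big(\frac{\log n}n\Big)^{\beta/(2\beta+\gamma)}+(\epsilon\log m)^\beta.$$
Take $\beta=1$, $\gamma=2$ and $s=1/2$. The complete-curve rate is attainable exactly when $m\gtrsim n^{3/4}(\log n)^{-1/4}$. By comparison, the reconstruction error $m^{-1/4}$ falls to the level $h_n$ only when $m\gtrsim n/\log n$.

### 4.2 Exponential small ball probabilities

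Let $\phi(u)=\exp(-u^{-p})$ with $p>0$. Then
$$v_n\asymp(\log n)^{-\beta/p}+\epsilon^{\beta/(1+p)}.$$
For $p=2$ and $s=1/2$ there are three regimes.

| Points per curve | Minimax rate |
|---|---|
| $m\le\log n$ | $m^{-\beta/3}$ |
| $\log n\le m\le(\log n)^2$ | $(m\log n)^{-\beta/6}$ |
| $m\ge(\log n)^2$ | $(\log n)^{-\beta/2}$ |

When $m=o((\log n)^2)$, the rate is of smaller order than $m^{-\beta/4}$, the $\beta$-th power of the reconstruction error.

## 5. Concluding Remarks

The rate (1) does not require observed curves. It holds under (H5) and (H6), and the price of discrete noisy recording in the minimax rate is exactly the term $(h_n')^\beta$.

The results have limits. The target curve $x$ is known, the sampling points are random, and the estimator uses $s$, $R$ and $h$. Its numerical constants were chosen for the proofs and not for computation. The lower bound is a worst case over designs with $\phi_x\ge\phi$, so a particular design may allow a faster rate. Asymptotic normality is not studied here.

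## Appendix

By (H3), $M^{-2}\le g_2\le M$ and $0<r\le M$. In the proofs of Theorem 3.1 and its lemmas, $1/n$, $h$ and $L/(n\phi_x(h))$ are taken small enough in terms of $(M,\beta,s)$. In particular $\lambda\ge\beta\log(1/h)\ge1$, by (H6).

**Proof of Theorem 3.1.** The readings and $Y$ are independent given $X$. Hence
$$\mu_2=\mathrm E[w(X)g_2(X)],\qquad\mu_1-r(x)\mu_2=\mathrm E\big[w(X)g_2(X)\{r(X)-r(x)\}\big].$$

In Case I, $W\in\{0,1\}$, and Lemma 3.4 gives $p\ge(1-1/n)(\phi_x(h)-1/n)\ge\phi_x(h)/2$. Moreover,
$$\mu_2\ge p/M^2,\qquad|\mu_1-r(x)\mu_2|\le M^2(500Ah)^\beta p+2M^2/n.$$
Lemma 3.7 applies because $L/(np)$ is small. It bounds the error by $c\{h^\beta+1/(np)+\sqrt{L/(np)}\}$, as required.

In Case II, let $\bar\Gamma=\mathrm E\,\Gamma(X)$, so that $\bar\Gamma\ge e^{-\lambda}\phi_x(h)/2$. Assumption (H6) says that $e^{-\lambda}\le h^\beta\phi_x(h)$. Since $\lambda<L/(2A)$, we obtain
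$$n^{-1/16}\le e^{-3\lambda}\le2h^\beta\bar\Gamma.$$
Lemma 3.5 and the bound $p\le1$ now give
$$\begin{aligned}n^{1/8}\mu_2&\ge\bar\Gamma/M^2-8Mh^\beta\bar\Gamma\ge\bar\Gamma/(2M^2),\\n^{1/8}|\mu_1-r(x)\mu_2|&\le M^2\{(4A)^\beta+8\}h^\beta\bar\Gamma,\\n^{1/8}\sqrt{pL/n}&\le n^{-1/16}\le2h^\beta\bar\Gamma.\end{aligned}$$
So Lemma 3.7 applies and bounds the error by $ch^\beta$. ∎

**Proof of Lemma 3.2.** Condition on $X$ and keep only the coordinates that occur in $P$. The vectors $\xi_j^\circ=\xi_j/R-\vartheta$ are i.i.d. and centered, with covariance at most the identity. Write $P(\vartheta+z)=\sum_p\langle B_p,z^{\otimes p}\rangle$ with symmetric tensors $B_p$. Substituting $\xi_j/R=\vartheta+\xi_j^\circ$ in each monomial and expanding gives the Hoeffding decomposition
$$U[P]=\sum_p\binom mp^{-1}\sum_{j_1<\dots<j_p}\langle B_p,\xi_{j_1}^\circ\otimes\dots\otimes\xi_{j_p}^\circ\rangle.$$
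The inner products are orthogonal random variables. Each has second moment at most $\|B_p\|^2$, the sum of the squared entries of $B_p$. Since $p!\binom mp\ge(p/e)^p(m/p)^p=\kappa^{-2p}$,
$$\mathrm E[U[P]^2\mid X]\le\sum_p\binom mp^{-1}\|B_p\|^2\le\sum_pp!\,\kappa^{2p}\|B_p\|^2.$$
The last sum equals $\mathrm E_\zeta|P(\vartheta+\kappa\zeta)|^2$, because the monomials $\prod_l\zeta_l^{i_l}$ are orthogonal with squared norms $\prod_li_l!$. ∎

**Proof of Lemma 3.3.** Let
$$V=Q(\vartheta+\kappa\zeta)-u=2\kappa\sum_l\vartheta_l\zeta_l+\kappa^2\sum_l\zeta_l^2.$$
We have $|V|\le\sqrt2\max_\iota\operatorname{Re}(\iota V)$, where $\iota$ runs over the fourth roots of unity. The variable $\operatorname{Re}(2\iota\kappa\sum_l\vartheta_l\zeta_l)$ is $\mathrm N(0,2\kappa^2u)$. Each $\operatorname{Re}(\iota\zeta_l^2)$ is distributed as a product of two independent standard normal variables. Its moment generating function is $(1-y^2)^{-1/2}$, which is at most $e^{y^2}$ for $y^2\le1/2$.

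Since $t\kappa^2\le1/8$, the Cauchy–Schwarz inequality yields
$$\mathrm E_\zeta e^{t|V|}\le4\exp(4t^2\kappa^2u+4t^2\kappa^4J)\le4\exp(tu/2+30t^2J/m^2).$$
The result follows from $e^{tS}\le1+e^{t|V|-tu/2}$. ∎

For later use, if $u\le1$ then at the point $\vartheta+\kappa\zeta$ we have
$$|Q|\le3u/2+S,\qquad|1-Q|\le1-u/2+S\le e^{-u/2+S}.\tag{4}$$
The condition $u\le1$ holds on $\mathcal F_n$, by (H5) with $J=1$.

**Proof of Lemma 3.4.** In Case I, $\rho=A\lambda\epsilon\ge\sqrt\Delta/2$, so $b\le1/(3000\Delta)$. By (2), $\deg P\le8bL\le m$.

Take $t=L/(22\Delta)$. By (2), $t\le m/22$ and $J\le m^2\Delta^2/L$. Also $66kb\le132L/(3000\Delta)\le t$. Lemma 3.3 therefore gives
$$\mathrm E_\zeta e^{66kbS}\le5n^{1/16}.\tag{5}$$

From the definition of $\Phi$ and the identity $\Phi(q)+\Phi(1-q)=1$, we have for complex $q$
$$|\Phi(q)|\le\{4|q|(1+|q|)\}^k,\qquad|1-\Phi(q)|\le\{4|1-q|(1+|q|)\}^k.$$
Let $q=(1-Q(\vartheta+\kappa\zeta))^b$. By (4), $|q|\le e^{-bu/2+bS}$ and $1+|q|\le2e^{bS}$.

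If $d(x,X)<h$, then $bu\le b\eta^2\le1/100$. Using $e^y-1\le e^{32y}/32$, we get
$$|1-q|\le e^{b(3u/2+S)}-1\le e^{32bS}/16.$$
Hence $|1-\Phi(q)|\le2^{-k}e^{33kbS}$.

If $d(x,X)\ge500Ah$, then $\|\vartheta\|^2\ge(500\rho)^2\ge7/b$. By (H5), $\|\vartheta\|^2-u\le(J+1)^{-2s}\le\Delta\le1/b$, so $bu\ge6$. Since $8e^{-3}<1/2$, we get $|\Phi(q)|\le2^{-k}e^{2kbS}$.

Apply Lemma 3.2 to $1-P$ in the first situation and to $P$ in the second. By (5) and Markov's inequality, $W$ takes the wrong value with conditional probability at most $20\cdot4^{-k}n^{1/16}\le1/n$. ∎

**Proof of Lemma 3.5.** We first check that $a_0\ge\rho^2$, so that level $0$ is present. This is clear if $b=1$. Otherwise $m\ge L$, and $\rho=A\lambda\sqrt\Delta/L\le\sqrt\Delta\le\sqrt{a_0}$.

*Degree.* Put $k_*=\sqrt{a_0}/\epsilon$. Since $\lambda\sqrt{a_j}/\rho\ge1$,
$$k_j\le5(j+1)2^{-j}k_*/A.\tag{6}$$
We also have
$$k_*\le2L,\qquad bk_*\le2m,\qquad b^{2+1/(2s)}k_*\le2m^2.\tag{7}$$
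The first inequality follows from $a_0\le2\Delta$. If $b=1$, the other two follow from $k_*=1/\epsilon\le m$. If $b>1$, they follow from the first, from $b\le1/\Delta$, and from (2). Thus $\deg P\le2b\sum_jk_j\le80m/A\le m$.

*Mean.* Let $X\in\mathcal F_n$ and $u_j=Q_j(\vartheta)$. By (H5), $\sum_{l>J_j}\vartheta_l^2\le a_j$. Hence $u_0\le1$ and $u_j\le4a_j$ for $j\ge1$, so every $q_j(\vartheta)$ lies in $[0,1]$. The last level has $a_j<4\rho^2$, so $\sum_ju_j\ge\|\vartheta\|^2-4\rho^2$.

Let $\Gamma_0=\prod_jq_j(\vartheta)^{N_j}$, and note that $\lambda a_j/\rho^2\le N_j\le2\lambda a_j/\rho^2$. If $\|\vartheta\|\ge4\rho$, then
$$\Gamma_0\le\exp\Big(-\frac\lambda{4\rho^2}\sum_ju_j\Big)\le e^{-3\lambda}.$$
If $\|\vartheta\|\le\eta$, the inequality $1-y\ge e^{-2y}$ on $[0,1/2]$ gives $\Gamma_0\ge e^{-4\lambda/A^2}\ge e^{-\lambda}$.

Since $\mathrm E\cos(\Sigma_Ny)=\cos^Ny$, we have $\mathrm E\,\mathsf T_{|\Sigma_N|}(q)=q^N$. On $[-1,1]$, therefore, $|p_{N,k}|\le1$, and Hoeffding's inequality gives $|p_{N,k}(q)-q^N|\le2e^{-k^2/(2N)}$. It follows that
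$$|P(\vartheta)-\Gamma_0|\le2\sum_{j\ge0}e^{-4(j+1)^2\lambda}\le e^{-3\lambda}.\tag{8}$$

*Second moment.* Let $S_j$ be the variable of Lemma 3.3 for $Q_j$. The $S_j$ are independent, as they involve disjoint coordinates of $\zeta$. At the point $\vartheta+\kappa\zeta$, (4) gives $|q_0|\le e^{bS_0}$, and for $j\ge1$,
$$|q_j|\le1-\frac{u_j}{4a_j}+\frac{u_j/2+S_j}{4a_j}\le1+4^jbS_j.$$
Put $\gamma_j=4^j2^{j/(2s)}$. Since $1+y\le\gamma_je^{y/\gamma_j}$, for every $j\ge0$ we have
$$1+2|q_j|\le3\gamma_j\exp(2^{-j/(2s)}bS_j).$$
The Chebyshev recurrence gives $|\mathsf T_k(q)|\le(1+2|q|)^k$ for complex $q$. Consequently
$$|p_{N_j,k_j}(q_j)|^2\le(3\gamma_j)^{2k_j}e^{t_jS_j},\qquad t_j=2k_jb\,2^{-j/(2s)}.$$

By (6), (7) and $J_j\le2^{j/s}b^{1/(2s)}$, we have $t_j\le20m/A\le m/22$ and $30t_j^2J_j/m^2\le1200k_j/A\le3k_j$. By Lemma 3.3, the expectation of $(3\gamma_j)^{2k_j}e^{t_jS_j}$ is at most $\exp\{(7+1/s)(j+1)k_j\}$. Since $\sum_j(j+1)^22^{-j}=12$, Lemma 3.2, (6) and (7) give
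$$\mathrm E[U[P]^2\mid X]\le\exp\{120(7+1/s)L/A\}\le n^{1/16}.$$

*Conclusion.* On $\mathcal F_n$, the effect of truncating $U[P]$ is
$$|n^{1/8}w(X)-P(\vartheta)|\le n^{-1/8}\mathrm E[U[P]^2\mid X]\le n^{-1/16}\le e^{-3\lambda}.$$
Let $\Gamma=\Gamma_0$ on $\mathcal F_n\cap\{d(x,\cdot)<4Ah\}$, and $\Gamma=0$ elsewhere. By (8) and the bounds on $\Gamma_0$, we have $|n^{1/8}w-\Gamma|\le3e^{-3\lambda}$ on $\mathcal F_n$. The complement of $\mathcal F_n$ contributes at most $n^{-7/8}\le e^{-3\lambda}$ to the expectation. ∎

**Proof of Lemma 3.6.** Define
$$\nu(t)=\#\{i:T_i\ge t\},\qquad\Lambda=-\log\bar G,\qquad\widehat\Lambda(t)=\sum_{T_i\le t}\frac{1-\delta_i}{\nu(T_i)}.$$
For an integer $j\in[L,n]$, the process $\int_0^t\mathrm I_{\{\nu\ge j\}}\,d(\widehat\Lambda-\Lambda)$ is a martingale on $[0,\tau_F]$. Its jumps are at most $1/j$. Its predictable variation is $\int_0^t\mathrm I_{\{\nu\ge j\}}\nu^{-1}d\Lambda\le(\log M)/j$.

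A martingale starting at zero, with jumps bounded by $a$ and predictable variation bounded by $v$, ever exceeds $z$ in absolute value with probability at most $2\exp\{-z^2/(2(v+az))\}$ (van de Geer, 1995, Lemma 2.1). Take $z=c\sqrt{L/j}$ with $c=c(M)$ large. Outside an event of probability $2n^{-2}$, each of these martingales is then bounded by its $z$. Choosing $j=\nu(t)$ gives
$$|\widehat\Lambda(t-)-\Lambda(t)|\le c\sqrt{L/\nu(t)}\quad\text{whenever }\nu(t)\ge L.$$
Moreover,
$$0\le-\log\bar G_n(t-)-\widehat\Lambda(t-)\le\sum_{i>\nu(t)}\frac1{i(i-1)}=\frac1{\nu(t)}.$$
Thus $|\bar G(t)/\bar G_n(t-)-1|\le c'\sqrt{L/\nu(t)}$ whenever $\nu(t)\ge L$.

For each integer $j\in[24L,n]$, let $y_j$ be the largest solution of $\bar H(y)=j/n$. By Chernoff's bound, $\nu(y_j)\ge j/2$ for all these $j$, outside an event of probability $n^{-2}$. If $n\bar H(t)\ge25L$, taking $j=\lfloor n\bar H(t)\rfloor$ gives $\nu(t)\ge n\bar H(t)/3\ge L$. ∎

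**Proof of Lemma 3.7.** Put $z=\sqrt{pL/n}$ and $D_{il}=W_i\delta_iT_i^{-l}/\bar G(T_i)$ for $l=1,2$. By the independence of $C$ and by (H3), $\mathrm ED_{il}=\mu_l$ and $\mathrm ED_{il}^2\le M^2p$.

Let $\mathrm E_*$ denote expectation under the probability $|W|\,d\mathrm P/p$, and let $\bar F_*$ be the survival function of $Y$ under it. Then $\bar F_*$ is continuous and $\bar F\ge p\bar F_*$. A decreasing function and an increasing function of $Y$ are negatively correlated, so
$$\mathrm E\big[|D_{il}|\bar F(T_i)^{-1/2}\big]\le\sqrt p\;\mathrm E_*[Y^{-l}]\;\mathrm E_*[\bar F_*(Y)^{-1/2}]\le2M\sqrt p.$$

Call a group $I$ *good* if $n\bar H(T_i)\ge25L$ for all $i\in I$ and, for $l=1,2$,
$$\Big|\frac1{n_0}\sum_{i\in I}D_{il}-\mu_l\Big|\le cz,\qquad\frac1{n_0}\sum_{i\in I}|D_{il}|\bar F(T_i)^{-1/2}\le c\sqrt p.$$
Since $\bar H(T_i)$ is uniform, the first requirement fails with probability at most $25L/K\le1/10$. Since $n_0\ge n/(600L)$, the inequalities of Chebyshev and Markov show that the others fail with total probability at most $1/10$, for $c=c(M)$ large. The groups are independent. By Hoeffding's inequality, more than half of them are good, outside an event of probability $e^{-K/8}\le n^{-2}$.

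On $[0,\tau_F]$ we have $\bar H\ge\bar F/M$. So on the event of Lemma 3.6, every good group satisfies $|\widehat g_l(I)-\mu_l|\le c'z$. Take $c_1=2(1+M)c'$. For a good group we then have $\widehat g_2(I)\ge\mu_2/2$ and
$$|\widehat g_1(I)-r(x)\widehat g_2(I)|\le|\mu_1-r(x)\mu_2|+c_1z/2.$$
The asserted bound thus holds for more than half of the ratios, and hence for their median. ∎

**Proof of Theorem 3.8.** For (a), the chosen bandwidth satisfies $h\ge Rh_n'=R\epsilon\psi(h_n')\ge R\epsilon\psi(h)$, which implies (H6). Also $L/(n\phi_x(h))\le h_n^{2\beta}$. Theorem 3.1 gives the result.

For (b) and (c) we compare two models, indexed by $\pm$. In both, $X=x+af_\omega$, where $a$ has a law $\Pi$ and is independent of $\omega$. Given $X=x'$, the lifetime has density
$$1\pm\chi(d(x,x'))(2y-3),\qquad1\le y\le2.$$
Here $\Pi$ and $\chi$ will have the first two properties of Lemma 3.10, with $|\chi|\le1/2$. The censoring law is any fixed continuous law with $\bar G(2)\ge1/M$. We allow the estimator to see the $Y_i$ and the $C_i$.

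For the density $1+v(2y-3)$ with $|v|\le1/2$,
$$g_1=\log2+(2-3\log2)v,\qquad g_2=\tfrac12+(2\log2-\tfrac32)v.$$
The derivative of $g_1/g_2$ in $v$ is $(1-2\log^22)/g_2^2$, which lies in $[0.03,1]$. So $g_1$, $g_2$ and $r$ are $\beta$-Hölder on all of $\mathcal F$ with constant $1$, and (H2) and (H3) hold. The two values of $r(x)$ differ by at least $0.03h^\beta$.

We use the two-point bounds of Tsybakov (2009, Theorem 2.2). The larger error probability of any test between two laws is at least $(1-\mathrm{TV})/2$ and at least $e^{-\mathrm{KL}}/4$, where TV is their total variation distance and KL their Kullback–Leibler divergence.

*The case $h_n>h_n'$.* Take $h=h_n$, $J=1$ and $\chi(a)=(h-a)_+^\beta/2$. Let $\Pi$ equal $d\phi$ on $[0,h)$, with the remaining mass at $h$. By Lemma 3.11(i), both models belong to $\mathcal P_n$, for either error law. Given $X$, the $\chi^2$ divergence between the two lifetime densities is at most $8\chi(a)^2/3$. Even if the curves are revealed, therefore,
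$$\mathrm{KL}\le\tfrac23nh_n^{2\beta}\phi(h_n)=\tfrac23\log n.$$
This gives the bound $n^{-2/3}/4$.

*The case $h_n'\ge h_n$.* Put $\psi_*=\psi(h_n')$. Then $\psi_*\to\infty$ and $\psi_*\le\psi(h_n)\le L$. Take $(J,k,D)$ from Lemma 3.11, and let $h=c_3h_n'=c_3\epsilon\psi_*$ with $c_3\le\sqrt{c_0}/4$.

We check the hypotheses of Lemma 3.10. If $m\ge L$, then $h\le c_3\sqrt\Delta\le\sqrt D/4$. If $m<L$, the inequality $h\le\sqrt D/4$ holds for large $n$ because $h\to0$. By (3),
$$\alpha\le2c_3\psi_*/\sqrt{c_0},\qquad k\le2/\epsilon=2\psi_*/h_n'.$$
As $\log(1/h_n')\le\psi_*/\beta$, it follows that $\log k=O(\psi_*)$. By (C2), $\phi(h)\le\phi(h_n')\le e^{-c\psi_*}$ for large $n$, with $c=\gamma/(2\beta+\gamma)$. Hence $\phi(h)e^{7\alpha}(1+\log k)\to0$ if $c_3$ is a small enough constant.

Take $\Pi$ and $\chi$ from Lemma 3.10. Since $D\le c_0$ and $DJ^{2s}\le4^s$, both models belong to $\mathcal P_n$. The readings and the lifetime of one subject have joint density
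$$\int\mathcal L_a\,\Pi(da)\pm(2y-3)\int\chi(a)\mathcal L_a\,\Pi(da).$$
The signed measure $\chi\,d\Pi$ annihilates the polynomial of Lemma 3.11(ii). So the second integral has $L^2(\mathrm P_0)$ norm at most $n^{-2}$. For $n$ subjects we get $\mathrm{TV}\le1/n$, which gives the bound $1/4$. Binary errors prove (b), and Gaussian errors prove (c). ∎

**Proof of Corollary 3.9.** The definition of $h_n$ gives $\frac12\log(n/L)\le\psi(h_n)\le L$. By the doubling condition, $\psi(ch_n)\asymp L$ for each fixed $c\ge1$. Now $h_n'\le ch_n$ holds if and only if $\epsilon\psi(ch_n)\le ch_n$. Thus $h_n'=O(h_n)$ is equivalent to $\epsilon L=O(h_n)$. Since $h_n\to0$, (3) shows that this is equivalent to $\Delta=O(h_n^2)$, which is the stated condition. ∎

**Proof of Lemma 3.10.** Consider the Chebyshev extremal nodes of $[4h^2,D]$,
$$u_j=4h^2+(D-4h^2)\sin^2\frac{j\pi}{2k},\qquad d_j=\sqrt{u_j},\qquad j=0,\dots,k.$$
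They satisfy $u_{j+1}-u_j\ge D/(2k^2)$, $d_j\ge2h$ and $d_j\ge\sqrt{D/2}\,j/k$.

Put $\sigma_j=\min\{h,D/(6k^2d_j)\}$. Then $|d_i-d_j|\ge\sigma_j$ for $i\ne j$. Indeed, if $|d_i-d_j|\le h$, then $d_i+d_j\le3d_j$, and $|d_i-d_j|=|u_i-u_j|/(d_i+d_j)$. Define
$$\chi(a)=\tfrac12(h-a)_+^\beta+\tfrac12\sum_{j=0}^ks_j\big(\sigma_j/2-|a-d_j|\big)_+^\beta,$$
with signs $s_j$ to be chosen. At most one term is nonzero at each point. Hence $|\chi|\le1/2$, $\chi(0)=h^\beta/2$, and $\chi$ is $\beta$-Hölder with constant $1$.

Let $\ell_j$ be the Lagrange polynomials of the nodes $u_j$. Choose $s_j$ and $\pi_j\ge0$ so that
$$\pi_j\,\chi(d_j)=-\int_0^h\chi(a)\ell_j(a^2)\,d\phi(a).$$
Let $\Pi$ consist of $d\phi$ on $[0,h)$, atoms $\pi_j$ at the points $d_j$, and the remaining mass at $h$, where $\chi$ vanishes. Lagrange interpolation gives the moment identities. It remains to prove that $\sum_j\pi_j\le1/2$. This makes the mass at $h$ nonnegative, and it gives $\Pi([0,u))\ge1/2\ge\phi(u)$ for $h<u\le h_0$.

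On $[0,u_0]$ we have $|\ell_j|\le|\ell_j(0)|$. Since $\beta\le1$ and $\sigma_j\le h$,
$$\pi_j\le2\phi(h)|\ell_j(0)|\,\frac h{\sigma_j}\le2\phi(h)|\ell_j(0)|\Big(1+\frac{6\alpha^2d_j}h\Big).$$
The numbers $\ell_j(0)$ alternate in sign, as do the values $\pm1$ of the rescaled Chebyshev polynomial at the nodes. Therefore
$$\sum_j|\ell_j(0)|=\mathsf T_k\Big(\frac{D+4h^2}{D-4h^2}\Big)\le\Big(\frac{\sqrt D+2h}{\sqrt D-2h}\Big)^k\le e^{6\alpha}.$$
For these nodes, $\prod_{i\ne j}|u_j-u_i|^{-1}$ takes one value at the interior nodes and half of that value at the two ends. It follows that
$$|\ell_j(0)|\le2(u_0/u_j)|\ell_0(0)|\le8(h/d_j)^2e^{6\alpha}.$$
Finally, $\sum_jh/d_j\le1/2+\sqrt2\,\alpha(1+\log k)$. Combining these bounds,
$$\sum_j\pi_j\le2\phi(h)e^{6\alpha}\Big(1+48\alpha^2\sum_j\frac h{d_j}\Big)\le c_2\phi(h)e^{7\alpha}(1+\log k)\le\frac12.\qquad∎$$

**Proof of Lemma 3.11.** (i) For both error laws $\mathrm E[Z_j^2\mid X,t_j]\le2$, which gives the variance bound. Let $q=\lceil s\rceil$. We have $\|f_\omega^{(q)}\|=J^q\|f_0^{(q)}\|$. By Parseval's identity, for every $J'\ge1$,
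$$\sum_{l\ge J'}\langle af_\omega,\varphi_l\rangle^2\le ca^2\min\{1,(J/J')^{2q}\}\le ca^2(J/J')^{2s}\le c\,4^s(J')^{-2s}.$$

(ii) For binary errors, $\mathcal L_a=\mathrm E_\omega\prod_j(1+aZ_jf_\omega(t_j))$. This is an even polynomial in $a$ of degree at most $m$, which settles the case $m<L$.

Let $m\ge L$, so that $\Delta\le1$. For either error law, expand $\mathcal L_a=\sum_ia^i\mathcal L^{(i)}$. The odd terms vanish by the symmetry $\omega\mapsto-\omega$. The coefficients are orthogonal in $L^2(\mathrm P_0)$. Indeed, given the $t_j$, the coefficient $\mathcal L^{(i)}$ is a combination of products of $i$ distinct signs in the binary case, and of Hermite polynomials of total degree $i$ in the Gaussian case.

Put $\Xi(y)=\sum_iy^i\|\mathcal L^{(i)}\|^2$. Let $\omega'$ be an independent copy of $\omega$. Then $\bar\omega=\langle f_\omega,f_{\omega'}\rangle$ is an average of $J$ independent uniform signs. Computing $\|\mathcal L_a\|^2$ gives
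$$\Xi(y)=\mathrm E(1+y\bar\omega)^m\quad\text{(binary)},\qquad\Xi(y)=\mathrm E\Big(\int_0^1e^{yf_\omega(t)f_{\omega'}(t)}dt\Big)^m\quad\text{(Gaussian)}.$$

Since one of the relations in (2) is an equality, either $m\Delta=L$ or $m^2\Delta^2/J\le L$. Hence
$$\mathrm Ee^{m\Delta|\bar\omega|}\le\min\{e^{m\Delta},\,2e^{m^2\Delta^2/(2J)}\}\le n.$$
In the binary case this gives $\Xi(\Delta)\le n$. In the Gaussian case, the integral at $y=\Delta$ is at most $1+\Delta\bar\omega+c\Delta^2$. For $s\ge1/4$ and $m\ge L$ we have $m\Delta^2\le L$, so $\Xi(\Delta)\le n^{1+c}$, with $c$ depending only on $f_0$.

For $a^2\le c_0\Delta$ we conclude that
$$\Big\|\sum_{i>2k}a^i\mathcal L^{(i)}\Big\|^2\le c_0^{2k}\,\Xi(\Delta)\le n^{-4},$$
provided $c_0$ is small enough. ∎
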